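# Minimax Regret for Contextual First-Price Auctions with Budgets under One-Sided Feedback: From Location Shifts to Quantile Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a budget-constrained bidder in $T$ i.i.d. first-price auctions who sees the highest competing bid only when she loses. The known square-root guarantee for contextual competition requires that the context merely translate a fixed distribution. We let every quantile of the competing bid depend on the context in its own way. We assume only that the conditional density is bounded and that each conditional quantile belongs to a known class $\mathcal F$. For every budget, we bound the regret by the metric entropy of a single copy of $\mathcal F$. For linear quantiles in dimension $d$ the bound is $\widetilde O(\sqrt{dT})$, with no visibility, identifiability or margin condition. For every convex class containing the constants, and a fixed density bound of at least 12, the bound is minimax optimal up to logarithmic factors. The matching lower bound uses a slack budget, full feedback and a known noise law. The general algorithm is not computationally efficient. For linear quantiles with bounded norms we give a polynomial-time algorithm whose regret exponent is arbitrarily close to $1/2$.

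## 1. Introduction

Display advertising is now largely sold by first-price auction, so an advertiser must decide how far below her value to bid on each impression. The answer depends on the whole distribution of the highest competing bid for that impression. She has to learn this distribution while spending a budget, and often from censored data, because a winner is not told the bid she beat.

Fu et al. (2026) obtained $\widetilde O(\sqrt T)$ regret for this problem when the competing bid is $\alpha X+Z$, with noise $Z$ independent of the context $X$. Their estimator uses the fact that censoring below a quantile leaves that quantile unchanged. They apply it to one quantile, which is assumed to exceed the bidder's value, and the location-shift model transfers the result to all other quantiles. In that model no impression can attract more dispersed or more skewed competition than another. Yet dispersion and skewness are among the main determinants of how much to shade a bid.

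We therefore give every quantile its own dependence on the context. This appears to be expensive. With linear quantiles, $K$ levels have $Kd$ unknown coefficients, and balancing the usual learning cost $\sqrt{KdT}$ against the discretization cost $T/K$ gives $d^{1/3}T^{2/3}$. Moreover, the relevant quantile changes with the context and the value, and each bid hides all quantiles below it.

We show that these difficulties cost only logarithmic factors. Under a bounded density, and for every convex class containing the constants, the worst-case regret is essentially that of learning one function of the class from uncensored data with a known noise law.

### 1.1. Problem formulation

Fix a horizon $T\ge4$ and a budget $B=\rho T$, where $\rho>0$ is arbitrary. In round $t$ the bidder sees a context $X_t=x_t\in\mathcal X$ and a value $V_t=v_t\in[0,1]$, and bids $b_t\in[0,v_t]$. The highest competing bid is $D_t\in[0,1]$. She earns $(v_t-b_t)\mathbf 1\{b_t>D_t\}$ and pays $c_t=b_t\mathbf 1\{b_t>D_t\}$. She learns whether she won, and she observes $D_t$ only after a loss.

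Let $R(\pi)$ be the expected total reward of a nonanticipating policy $\pi$. Let $\mathrm{OPT}$ be the supremum of $R$ over such policies that know all distributions and satisfy $\sum_t c_t\le B$ almost surely. Define

$$\operatorname{Regret}(\pi)=\mathrm{OPT}-R(\pi).$$

We write $\Pi_I$ for projection onto an interval $I$, and $a\vee b=\max\{a,b\}$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

**Assumption 1 (Stationarity and bounded density).** The triples $(X_t,V_t,D_t)$ are i.i.d. Given $(X_t,V_t)=(x,v)$, the competing bid has distribution function $G_x$, whose density is at most a known constant $L\ge1$.

**Assumption 2 (Quantile model).** There is a known class $\mathcal F$ of functions $\mathcal X\to[0,1]$ such that, for each $p\in(0,1)$, some $f_p\in\mathcal F$ satisfies $G_x(f_p(x))=p$ for all $x$.

We take suprema and selections over $\mathcal F$ to be measurable, as they are when $\mathcal F$ is countable.

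**Discussion of Assumption 1.** The density may vanish or oscillate anywhere, and the law of $(X_t,V_t)$ is unrestricted. Dependence of competition on the value is covered by including the value in the context.

**Discussion of Assumption 2.** The main example is the *linear quantile model* $f_p(x)=\langle\alpha(p),x\rangle$ with $x\in\mathbb R^d$. No smoothness in $p$ is required. After rescaling and adding an intercept, it contains the scalar and vector models of Fu et al. (2026), where only the intercept varies with $p$. It also contains the location-scale model $D=\langle\alpha,X\rangle+\langle\alpha',X\rangle Z$ with positive scale.

The linear quantile model is preserved by strategic behavior. Symmetric rivals whose independent values have linear quantiles submit equilibrium bids with linear quantiles (Gimenes and Guerre 2022, Section 2.2). The same then holds for the maximum of $n$ such bids, whose $p$-quantile is the $p^{1/n}$-quantile of one bid. Those authors also find that the slopes vary with $p$ in timber auction data.

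**Complexity measures.** Let $N(\varepsilon)$ be the smallest integer such that, on any $2T$ points of $\mathcal X$, some $N(\varepsilon)$ members of $\mathcal F$ approximate all of $\mathcal F$ to within $\varepsilon$ in the maximum norm.

Points $x_1,\dots,x_n$ are $\delta$-shattered, with witnesses $s_1,\dots,s_n$, if for each $\sigma\in\{\pm1\}^n$ some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-s_i)\ge\delta$ for all $i$. The largest such $n$ is $\operatorname{fat}_\delta$. Set

$$\delta_T=\sup\{\delta>0:\operatorname{fat}_\delta\ge T\delta^2\}.$$

### 1.2. Main results and contributions

We prove three results under Assumptions 1 and 2.

1. **Bidding under a general quantile model.** For every budget, Algorithm 2 has regret $\widetilde O\big(T/K+K\log(TN(1/(32LK)))\big)$, where $K$ is a tuning parameter (Theorem 2). For linear quantiles this is $\widetilde O(\sqrt{dT})$, with logarithmic dependence on $L$. The bound does not depend on $\rho$.

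2. **The minimax rate of every convex class.** If $\mathcal F$ is convex and contains the constants, and $L\ge12$ is fixed, the minimax regret over instances and budgets is $\widetilde\Theta(T\delta_T)$ (Theorem 3).

3. **Polynomial time for linear quantiles.** Suppose contexts and coefficients have known norm bounds. For each integer $k\ge1$, a polynomial-time algorithm has regret $(d\ell)^{O(k)}T^{1/2+1/(4k)}$, where $\ell$ is a logarithmic factor (Theorem 4).

All the upper bounds use one observation. The interval between the quantiles of levels $p$ and $p+m$ has probability $m$ at every context. There are $1/m$ such intervals in a partition, but the indicator of each has variance at most $m$. These two factors cancel at every scale.

### 1.3. Related work

**Learning in repeated auctions.** Han et al. (2025) prove $\widetilde\Theta(\sqrt T)$ regret under one-sided feedback when competition does not depend on the context. We borrow two of their ideas: playing the smallest surviving bid, and estimating a distribution function by adding interval probabilities. Chaining over policies appears in Cesa-Bianchi et al. (2017) and Han et al. (2020). We chain over quantile levels instead. Our bidding rule is a reduction to estimation in the style of Foster and Rakhlin (2020). Zhang et al. (2024) apply such reductions, with feedback graphs, to auctions.

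**Bidding with budgets.** Wang et al. (2023) obtain $\widetilde O(\sqrt T)$ regret under one-sided feedback without contextual competition, assuming a value density bounded above and below. Our pacing rule is a log-barrier version of dual mirror descent (Balseiro et al. 2023).

**Contextual competition.** Badanidiyuru et al. (2023), Wen et al. (2025) and Hu et al. (2026) analyze linear location shifts under full or binary feedback. The closest work is Fu et al. (2026). Besides the location shift, it requires scalar or monotone-curve contexts, a visible high quantile, a local density lower bound, local identifiability, an effective-value margin and a regular value density. We need none of these conditions.

**Quantile estimation and forecasting.** Linear quantile regression is due to Koenker and Bassett (1978). Powell (1986) and Portnoy (2003) treat censoring. Standard uniform guarantees, such as those of Belloni et al. (2019), use density lower bounds and design conditions.

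Our estimator is a form of defensive forecasting (Vovk et al. 2005), closest to the expert evaluators of Chernov and Vovk (2009). Kim et al. (2026) study online quantile forecasts that are good for many proper losses at once. We need a different guarantee, namely small cumulative *squared uniform* error under adaptive censoring.

## 2. Quantile-based Forecasting under Censored Feedback

Fix $K=2^J$ with $J\ge1$, and a finite grid $\mathcal B\subset[0,1]$ containing 0 and 1. Fix also a finite dictionary $\mathcal H$ of functions $\mathcal X\to\mathcal B$ containing the constants 0 and 1. For each possible bid $b\in\mathcal B$, the estimator forecasts the part of $G_x$ that this bid would leave visible.

**Quantile-interval Tests.** A *test* is a triple $\tau=(j,h,h')\in\{1,\dots,J\}\times\mathcal H^2$. It asserts that $(h(x),h'(x)]$ has probability about $m_\tau=2^{-j}$. Given $x$ and $b$, its visible interval and asserted range are

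$$
I_\tau=(b\vee h(x),\,h'(x)],\qquad
M_\tau=\begin{cases}[m_\tau-\frac1{2K},\,m_\tau+\frac1{2K}],&b\le h(x),\\[2pt] [0,\,m_\tau+\frac1{2K}],&b>h(x).\end{cases}
$$

The interval $I_\tau$ may be empty. The event $\{D_t\in I_\tau\}$ is observable after bidding $b$. A partly hidden test keeps its upper bound, which is essential in Lemma 1.

For a forecast probability $z\in[0,1]$, define the discrepancy and the stake of the test by

$$
\Delta_\tau(z)=\Pi_{M_\tau}(z)-z,\qquad \sigma_\tau(z)=\frac{\Delta_\tau(z)}{4(m_\tau+z)}.
$$

Since $m_\tau\in M_\tau$, we have $|\sigma_\tau|\le1/4$. The stake is continuous and nonincreasing in $z$, so the objective below is concave.

> **Algorithm 1: Quantile-Interval Forecaster**
>
> 1. **Initialize** $w_\tau=1$ for every test.
> 2. **Forecast.** Given $x_t$ and a candidate bid $b\in\mathcal B$, choose a probability vector $P_t^b$ on $\mathcal B\cap[b,1]$ maximizing
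> $$\sum_\tau w_\tau\int_0^{P(I_\tau)}\sigma_\tau(z)\,dz,$$
> with a fixed tie-breaking rule. Set $\widehat G_t^b(y)=P_t^b([b,y])$.
> 3. **Update.** For the submitted bid $b=b_t$, put $z_\tau=P_t^{b}(I_\tau)$. Multiply each $w_\tau$ by $1+\sigma_\tau(z_\tau)(\mathbf 1\{D_t\in I_\tau\}-z_\tau)$.

The error of a forecast is

$$\operatorname{err}_t(b)=\max_{y\in\mathcal B,\ y\ge b}\big|\widehat G_t^b(y)-G_{x_t}(y)\big|.$$

**Key Property: From Intervals to the Whole Distribution.** For the analysis, fix $h_0,\dots,h_K\in\mathcal H$ with $h_0\equiv0$ and $h_K\equiv1$. Call round $t$ *$k$-accurate* if

$$|G_{x_t}(h_k(x_t))-k/K|\le\frac1{4K},$$

and *regular* if it is $k$-accurate for all $k$. The *dyadic tests* are $(j,h_{(i-1)K2^{-j}},h_{iK2^{-j}})$ for $1\le j\le J$ and $1\le i\le2^j$. For the submitted bid, put

$$
\psi_{t,\tau}=\frac{\Delta_\tau(z_\tau)^2}{m_\tau+z_\tau},\qquad
\Psi_t=\sum_{\tau\ \mathrm{dyadic}}m_\tau\psi_{t,\tau}.
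$$

**Lemma 1 (Uniform error from interval errors).** *In every regular round,*

$$\operatorname{err}_t(b_t)\le(J+1)\Big(6\sqrt{\Psi_t}+\frac{3}{2K}\Big).$$

**Error Bound.** The masses $m_\tau$ of the dyadic tests add up to $J$, although there are $2K-2$ such tests. This leads to the following bound. Both statements are proved in Appendix A.

**Theorem 1 (Estimation Error).** *Run Algorithm 1 for $n$ rounds. Contexts and bids $b_t\in\mathcal B$ may be chosen adaptively, provided that $D_t$ has law $G_{x_t}$ given the past, $x_t$ and $b_t$. Let $\mathcal H$ and $h_0,\dots,h_K$ be determined, possibly at random, before the first round, with $|\mathcal H|\le N$. Suppose that for each $k$ the expected number of rounds that are not $k$-accurate is at most $\nu$. Then*

$$
\mathbb E\sum_{t\ \mathrm{regular}}\operatorname{err}_t(b_t)^2\le CJ^3\big(\log(JN^2)+\nu\big)+\frac{CJ^2n}{K^2}.
$$

## 3. Algorithm Design

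**Budget pacing.** Define the unspent allowance, the multiplier and the Lagrangian reward by

$$
W_t=\rho t-\sum_{s<t}c_s,\qquad \lambda_t=\frac{\sqrt T}{W_t},\qquad r_t(b)=\big(v_t-(1+\lambda_t)b\big)G_{x_t}(b).\tag{1}
$$

Call $b$ *feasible* if $0\le b\le v_t/(1+\lambda_t)$. Then $r_t(b)\in[0,1]$. The maximum $r_t^\star$ of $r_t$ over $[0,v_t]$ is attained at a feasible bid.

**Lemma 2 (Pacing).** *Under Assumption 1, any policy that submits only feasible bids respects the budget and satisfies*

$$\operatorname{Regret}\le\mathbb E\sum_{t=1}^T\big(r_t^\star-r_t(b_t)\big)+\sqrt T\big(\log(T+1)+6\big).$$

The proof is in Appendix B.1.

**Discretization and phases.** Set $\varepsilon=1/(32LK)$, and let $\mathcal B$ be the uniform grid with $\lceil1/\varepsilon\rceil$ cells. For each power of two $n<T$, rounds $n+1,\dots,\min\{2n,T\}$ form a phase.

At the start of the phase, take an $\varepsilon$-cover of $\mathcal F$ on $x_1,\dots,x_n$ consisting of at most $N(\varepsilon)$ members of $\mathcal F$. Round their values to $\mathcal B$ and add the constants 0 and 1. This is the dictionary of the phase.

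**Action selection.** We build a ladder of bids $0=b^0\le b^1\le\dots\le b^J$. Given $b^s$ with $s<J$, score the feasible grid bids $y\ge b^s$ by

$$\widehat r^{\,s}(y)=\big(v_t-(1+\lambda_t)y\big)\widehat G_t^{b^s}(y).$$

Let $b^{s+1}$ be the smallest of these bids whose score is within $2^{-s}$ of the highest score. Finally, submit $b^s$ with probability $2^s/(2K-1)$, for $s=0,\dots,J$.

**Lemma 3 (One-step comparison).** *Let $R_0$ be the maximum of $r_t$ over feasible grid bids. Averaging only over the choice of the rung,*

$$R_0-\mathbb E\,r_t(b_t)\le\frac{8J}{K}+8K\,\mathbb E\operatorname{err}_t(b_t)^2.$$

*Proof.* Let $e_s=\operatorname{err}_t(b^s)$, and let $R_s$ be the maximum of $r_t$ over feasible grid bids $y\ge b^s$. On these bids, $|\widehat r^{\,s}-r_t|\le e_s$.

If $2e_s\le2^{-s}$, a bid attaining $R_s$ is within the score tolerance, so $R_{s+1}=R_s$. Otherwise, the highest-scoring bid is still at least $b^{s+1}$, so $R_{s+1}\ge R_s-2e_s$. In both cases, $R_{s+1}\ge R_s-4\cdot2^se_s^2$. Also,

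$$r_t(b^{s+1})\ge R_s-2e_s-2^{-s}\ge R_s-4\cdot2^se_s^2-2\cdot2^{-s}.$$

Therefore, for every $s$, including the trivial case $s=0$,

$$R_0-r_t(b^s)\le4\cdot2^{-s}+4\sum_{i=0}^J2^ie_i^2.$$

The first term has mean $4(J+1)/(2K-1)\le8J/K$. The second equals $4(2K-1)\mathbb E\operatorname{err}_t(b_t)^2$. ∎

> **Algorithm 2: Budgeted Bidding under a Quantile Model**
>
> 1. **Input:** $T,\rho,L,\mathcal F$ and $K=2^J$. Bid zero in round 1.
> 2. **At the start of each phase,** build the dictionary and restart Algorithm 1.
> 3. **In each round of the phase,** compute $\lambda_t$ from (1), build the ladder and submit a random rung. Then update Algorithm 1.

## 4. Regret Analysis

The analysis combines Theorem 1 with Lemmas 2 and 3. We also need to know that a cover built on past contexts remains accurate in the next phase. This follows from the double-sample argument of Vapnik and Chervonenkis (1971).

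**Lemma 4 (Accuracy on new contexts).** *Fix $f\in\mathcal F$ and $n\le T$, and let $X_1,\dots,X_{2n}$ be i.i.d. Let $h\in\mathcal F$, chosen from the data, be within $\varepsilon$ of $f$ on the first $n$ points. Then the expected number of the last $n$ points at which $|h-f|>3\varepsilon$ is at most $\log_2N(\varepsilon)+2$.*

*Proof.* Condition on the unordered pairs $\{X_t,X_{n+t}\}$, and fix an $\varepsilon$-cover of size at most $N(\varepsilon)$ on all $2n$ points. Suppose $h$ has at least $k$ violations. Then some member of the cover is within $2\varepsilon$ of $f$ on the first half, and farther than $2\varepsilon$ at $k$ or more points of the second half.

For a fixed member, this determines the order within at least $k$ pairs, so it has probability at most $2^{-k}$. Sum $\min\{1,N(\varepsilon)2^{-k}\}$ over $k\ge1$. ∎

**Theorem 2 (Main Result).** *Under Assumptions 1 and 2, for every $B>0$ and every power of two $K\in[2,T]$, Algorithm 2 respects the budget and satisfies*

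$$
\operatorname{Regret}\le C\log^4T\left\{\frac TK+K\log\Big(T\,N\big(\tfrac1{32LK}\big)\Big)\right\}.
$$

*In the linear quantile model in dimension $d$, a suitable $K$ gives*

$$\operatorname{Regret}\le C\sqrt{dT\log(LT)}\,\log^4T.$$

*Proof.* Write $H=\log(TN(\varepsilon))$, and consider a phase with $n'$ rounds.

**Regular rounds.** For $0<k<K$, choose a member of the phase's cover within $\varepsilon$ of $f_{k/K}$ on the past contexts, and let $h_k$ be its rounded version. By Lemma 4, the inequality $|h_k(x_t)-f_{k/K}(x_t)|\le4\varepsilon$ fails in at most $\nu=\log_2N(\varepsilon)+2$ rounds of the phase in expectation.

When the inequality holds, $|G_{x_t}(h_k(x_t))-k/K|\le4L\varepsilon=1/(8K)$, so the round is $k$-accurate. The expected number of irregular rounds is thus at most $K\nu$. Each contributes at most 1 to $\sum_t(r_t^\star-r_t(b_t))$.

**Lagrangian regret.** Rounding an optimal feasible bid down to $\mathcal B$ increases its margin and lowers its winning probability by at most $L\varepsilon$. Hence $r_t^\star\le R_0+1/K$.

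Regularity is determined before the rung is drawn. We may therefore sum Lemma 3 over the regular rounds and apply Theorem 1:

$$
\begin{aligned}
\mathbb E\sum_{t\text{ in the phase}}\big(r_t^\star-r_t(b_t)\big)
&\le K\nu+\frac{9Jn'}{K}+8K\Big(CJ^3H+\frac{CJ^2n'}{K^2}\Big)\\
&\le C\Big(\frac{J^2n'}K+KJ^3H\Big).
\end{aligned}
$$

**Summation and budget control.** There are at most $1+\log_2T$ phases, $J\le\log_2T$, and round 1 contributes at most 1. Lemma 2 now gives the first bound. Its additive term is absorbed because $T/K+K\ge2\sqrt T$.

**Linear quantiles.** On any finite set of points, the linear functions with values in $[0,1]$ lie in the maximum-norm unit ball of a space of dimension at most $d$. The volume bound gives $N(\varepsilon)\le(3/\varepsilon)^d$, so $H\le Cd\log(LT)$. Take $K$ within a factor of two of $\sqrt{T/(d\log(LT))}$. If this quantity is below 2, the claim follows from $\operatorname{Regret}\le T$. ∎

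**Remark.** The proof needs Assumption 2 only up to an error $|G_x(f_p(x))-p|\le1/(8K)$. Independence of the contexts is used only in Lemmas 2 and 4. Suppose there is no budget and $\mathcal F$ has a finite $\varepsilon$-cover on all of $\mathcal X$. Use that cover as the dictionary and set $\lambda_t=0$. Then the first bound, with the size of this cover in place of $N$, holds for adaptively chosen contexts and values, against the bid that is optimal for $G_{x_t}$ in each round.

The next theorem, proved in Appendix B.2, shows that Theorem 2 is tight class by class.

**Theorem 3 (Minimax Regret).** *Let $\mathcal F$ be convex and contain the constant functions with values in $[0,1]$, and let $L\ge12$. Let $\mathcal R_T$ be the supremum over budgets of the minimax regret under Assumptions 1 and 2. Then*

$$c\,T\delta_T\le\mathcal R_T\le CL\,T\delta_T\log^6T.$$

*The lower bound holds with $B=T$, with $D_t$ revealed in every round, and for location shifts of one known noise law.*

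For fixed $L\ge12$, standard values of the fat-shattering dimension give the following rates, up to logarithmic factors. All functions take values in $[0,1]$.

| Quantile class $\mathcal F$ | $\operatorname{fat}_\delta$ | Minimax regret |
|---|---|---|
| Linear on the simplex in $\mathbb R^d$, with $T\ge4d$ | $d$ | $\sqrt{dT}$ |
| Nondecreasing on $[0,1]$ | $\Theta(1/\delta)$ | $T^{2/3}$ |
| 1-Lipschitz on $[0,1]^d$, with $d$ fixed | $\Theta(\delta^{-d})$ | $T^{(d+1)/(d+2)}$ |

The second row gives the rate for contexts on a monotone curve when the parametric model is dropped and competition is only known to increase stochastically along the curve.

## 5. Polynomial-time Extension for Linear Quantiles

In the linear model, the dictionary of Algorithm 2 can be exponentially large in $d$. We now avoid it. Assume that $d\ge2$, $\|x\|_2\le1$ and $\|\alpha(p)\|_2\le\bar\alpha$, where $\bar\alpha\ge1$ is known. For a large universal constant $c_0$, set

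$$\ell=\log(dL\bar\alpha T),\qquad Q=\lceil c_0d^2\ell\rceil,\qquad\Lambda=1536\,d^4Q^2=O(d^8\ell^2).$$

The building block is a *locator* with parameters $(p,\zeta,m)$. Given a context, it either returns an approximate $p$-quantile or abstains. It combines the abstention protocol of Li et al. (2008) with ellipsoidal localization, which Cohen et al. (2020) use for pricing.

In a round where it abstains, a locator may be *trained*. It receives numbers $a^-,a^+,p^+$ before the auction, and afterwards the value $b_t\vee D_t$. Writing $G=G_{x_t}$, call the training *valid* if

$$
\begin{gathered}
b_t\le a^-,\qquad G(a^-)\le p,\qquad G(a^+)\ge p+\zeta,\\
G(a^+)-G(a^-)\le m,\qquad |G(a^+)-p^+|\le\zeta/\Lambda.
\end{gathered}\tag{2}
$$

**Lemma 5 (Locator).** *Let $0<p<p+\zeta<1$ and $1/(8T)\le\zeta\le m$. In the model of this section there is a locator, using $\operatorname{poly}(d,\ell)$ arithmetic operations per call, with the following property. Outside an event of probability at most $T^{-3}$, and as long as all its training has been valid,*

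1. *every answer $a$ at a context $x$ satisfies $p\le G_x(a)\le p+\zeta$;*
2. *it has been trained at most $C\Lambda^4m/\zeta^2$ times.*

The factor $m$ is the variance saving described in Section 1.2. To obtain it, a locator needs a nearby quantile $a^+$ that is known $\Lambda$ times more accurately than its own. We therefore arrange the levels in a shallow tree.

Fix an integer $k\ge1$. Set $S=\lceil\frac12\log_2T\rceil$, $\beta=\lceil S/k\rceil$ and $\xi_s=2^{-s}$. The *depth* of a level $p$ is the least $j\ge0$ for which $p$ is a multiple of $2^{-\beta j}$. For each stage $s=1,\dots,S$ and each multiple $p\in(0,1)$ of $\xi_s$, keep a locator with

$$\zeta=\tfrac14\xi_s\Lambda^{j-k},\qquad m=3\cdot2^{-\beta(j-1)},$$

where $j\in\{1,\dots,k\}$ is the depth of $p$. Write $a_s(p)$ for its answer in the current round. By convention, $a_s(p)=0$ for $p\le0$, and $a_s(1)=1$.

> **Algorithm 3: Polynomial-time Bidding with Linear Quantiles**
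>
> If $\Lambda^k>\sqrt T$, always bid zero. Otherwise, in each round compute $\lambda_t$ from (1), set $\underline p_0=b^0=0$, and run the following for $s=1,\dots,S$.
>
> 1. **Query** the stage-$s$ locators with $p\ge\underline p_{s-1}-\xi_s$, in decreasing order of $p$.
> 2. **Train.** If one abstains, let $p$ be the first such level and $j$ its depth. Let $p^+$ be the smallest multiple of $2^{-\beta(j-1)}$ above $p$, and let $p^-$ be the largest multiple of $\xi_{s-1}$ strictly below $p$. Submit $b^{s-1}$, train this locator with $a^-=a_{s-1}(p^-)$, $a^+=a_s(p^+)$ and $p^+$, and end the round.
> 3. **Eliminate.** Otherwise, give each multiple $p\in[\underline p_{s-1},1]$ of $\xi_s$ the score $p\,\big(v_t-(1+\lambda_t)a_s(p-\xi_s)\big)_+$. Let $\underline p_s$ be the smallest level scoring within $2\xi_s$ of the best. Let $b^s$ be the projection of $a_s(\underline p_s-\xi_s)$ onto the feasible bids.
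>
> If no locator abstains, submit $b^S$.

**Theorem 4 (Polynomial-time guarantee).** *Suppose Assumption 1 and the linear quantile model hold, with the norm bounds above. For every $B>0$ and $k\ge1$, Algorithm 3 respects the budget, uses $\sqrt T\operatorname{poly}(d,\ell)$ arithmetic operations per round (including square roots), and satisfies*

$$\operatorname{Regret}\le C\Lambda^{k+1}T^{\frac12+\frac1{4k}}.$$

Taking $k=\lceil\sqrt{\log T/\log\Lambda}\,\rceil$ gives regret at most $C\Lambda^2\sqrt T\exp\big(\frac54\sqrt{\log T\log\Lambda}\big)$. This is $T^{1/2+o(1)}$ whenever $d\ell=T^{o(1)}$. Appendix C proves Lemma 5 and Theorem 4.

## 6. Conclusion

Square-root regret under one-sided feedback does not depend on a location shift or on a permanently visible quantile. With i.i.d. auctions and a bounded density, it suffices that each conditional quantile is linear in the context. For convex quantile classes containing the constants, the fat-shattering dimension determines the worst-case regret up to logarithmic factors.

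**Limitations and Extensions.** The polynomial-time bound falls short of $\widetilde O(\sqrt{dT})$, and we do not know whether the gap can be closed. The bounded density excludes atoms in the competing bid. The lower bound uses a slack budget, so very small budgets may allow smaller regret than Theorem 2 guarantees.

## References

Alon N, Ben-David S, Cesa-Bianchi N, Haussler D (1997) Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44(4).

Badanidiyuru A, Feng Z, Guruganesh G (2023) Learning to bid in contextual first price auctions. *WWW*. arXiv:2109.03173.

Balseiro S, Lu H, Mirrokni V (2023) The best of many worlds: Dual mirror descent for online allocation problems. *Oper. Res.* 71(1).

Belloni A, Chernozhukov V, Chetverikov D, Fernández-Val I (2019) Conditional quantile processes based on series or many regressors. *J. Econometrics* 213(1).

Cesa-Bianchi N, Gaillard P, Gentile C, Gerchinovitz S (2017) Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.

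Chernov A, Vovk V (2009) Prediction with expert evaluators' advice. *ALT*. arXiv:0902.4127.

Cohen M, Lobel I, Paes Leme R (2020) Feature-based dynamic pricing. *Management Sci.* 66(11).

Foster D, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Freedman D (1975) On tail probabilities for martingales. *Ann. Probab.* 3(1).

Fu Z, Jiang J, Wang Y, Zhou Y (2026) Online bidding for contextual first-price auctions with budgets under one-sided information feedback. arXiv:2603.07207.

Gimenes N, Guerre E (2022) Quantile regression methods for first-price auctions. *J. Econometrics*. arXiv:1909.05542.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Han Y, Zhou Z, Flores A, Ordentlich E, Weissman T (2020) Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568.

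Han Y, Zhou Z, Weissman T (2025) Optimal no-regret learning in repeated first-price auctions. *Oper. Res.* arXiv:2003.09795.

Hu Z, Wen Y, Yao Y, Zhang J, Zhou Z (2026) Learning to bid with unknown private values in budget-constrained first-price auctions. arXiv:2605.09448.

Kim H, Gibbs I, Mahoney M, Tibshirani R (2026) Online quantile omniprediction for proper losses. arXiv:2610.21342.

Koenker R, Bassett G (1978) Regression quantiles. *Econometrica* 46(1).

Li L, Littman M, Walsh T (2008) Knows what it knows: A framework for self-aware learning. *ICML*.

Portnoy S (2003) Censored regression quantiles. *J. Amer. Statist. Assoc.* 98(464).

Powell J (1986) Censored regression quantiles. *J. Econometrics* 32(1).

Vapnik V, Chervonenkis A (1971) On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16(2).

Vovk V, Takemura A, Shafer G (2005) Defensive forecasting. *AISTATS*.

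Wang Q, Yang Z, Deng X, Kong Y (2023) Learning to bid in repeated first-price auctions with budgets. *ICML*. arXiv:2304.13477.

Wen Y, Han Y, Zhou Z (2025) Joint value estimation and bidding in repeated first-price auctions. arXiv:2502.17292.

Zhang M, Zhang Y, Luo H, Mineiro P (2024) Efficient contextual bandits with uninformed feedback graphs. *ICML*. arXiv:2402.08127.

## Appendix A. Proofs for Section 2

### A.1. Proof of Lemma 1

Write $h_k$ for $h_k(x_t)$ and $\Psi$ for $\Psi_t$. In a regular round the numbers $G_{x_t}(h_k)$ increase strictly, so $0=h_0<\dots<h_K=1$. The visible intervals of the dyadic tests are therefore nested according to the dyadic tree. Each $I_\tau$ has true probability in $M_\tau\subseteq[0,3m_\tau/2]$.

We first show that every dyadic test satisfies

$$|\Delta_\tau(z_\tau)|\le6\sqrt\Psi.\tag{3}$$

If $z_\tau\le6m_\tau$, then $\Delta_\tau(z_\tau)^2\le7m_\tau\psi_{t,\tau}\le7\Psi$.

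If $z_\tau>6m_\tau$, let $m'$ be the power of two in $(z_\tau/6,z_\tau/3]$. Since $m_\tau<m'\le1/3$, the test has a dyadic ancestor of mass $m'$. The ancestor's visible interval contains $I_\tau$, so its forecast probability satisfies $z'\ge z_\tau\ge3m'$. Whether or not the ancestor is partly hidden, its discrepancy is at least $z'-3m'/2\ge z'/2$ in absolute value. Hence

$$\Psi\ge\frac{m'(z'/2)^2}{m'+z'}\ge\frac{3m'z'}{16}\ge\frac{z_\tau^2}{32}.$$

In this case $|\Delta_\tau(z_\tau)|\le z_\tau$, so (3) follows.

Now take a grid point $y\in[b_t,1)$; there is no error at $y=1$. Choose $k$ with $h_{k-1}\le y<h_k$.

The interval $(h_k,1]$ is a disjoint union of at most $J$ dyadic intervals, all fully visible. The asserted range of each has length $1/K$. By (3), its forecast and true probabilities differ by at most $6\sqrt\Psi+1/K$.

The remaining interval $(y,h_k]$ lies in the visible interval of a test of mass $1/K$. Its forecast and true probabilities therefore both lie in $[0,6\sqrt\Psi+3/(2K)]$. Adding the errors bounds the error in the probability of $(y,1]$, which proves the lemma. ∎

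### A.2. Proof of Theorem 1

At a maximizer in Algorithm 1, the derivative toward the point mass at any grid point $y\ge b_t$ is nonpositive:

$$\sum_\tau w_\tau\sigma_\tau(z_\tau)\big(\mathbf 1\{y\in I_\tau\}-z_\tau\big)\le0.$$

Take $y$ to be the smallest grid point at least $b_t\vee D_t$. Each $I_\tau$ has grid endpoints and lies above $b_t$, so $\mathbf 1\{y\in I_\tau\}=\mathbf 1\{D_t\in I_\tau\}$. Thus the total weight never increases. Since all weights are positive, each is always at most $JN^2$.

Fix a dyadic test and drop its subscript. Consider a round that is accurate at both endpoints of the test. The true probability $p$ of $I$ lies in $M$. The projection property gives $\Delta(z)(p-z)\ge\Delta(z)^2$. Conditionally on the past, $x_t$ and $b_t$,

$$\mathbb E\big(\mathbf 1\{D_t\in I\}-z\big)^2\le p+z^2\le2(m+z).$$

We use $\log(1+u)\ge u-u^2$, valid for $u\ge-1/2$. The conditional expected increase of $\log w$ is at least

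$$\frac{\Delta(z)^2}{4(m+z)}-\frac{2\Delta(z)^2}{16(m+z)}=\frac{\psi_{t,\tau}}8.$$

In any other round, $\log w$ falls by at most $\log(4/3)<1/2$. There are at most $2\nu$ such rounds in expectation. Therefore

$$\mathbb E\sum_{t\ \mathrm{regular}}\psi_{t,\tau}\le8\big(\log(JN^2)+\nu\big).$$

Multiply by $m_\tau$ and sum over the dyadic tests to get

$$\mathbb E\sum_{t\ \mathrm{regular}}\Psi_t\le8J\big(\log(JN^2)+\nu\big).$$

Squaring Lemma 1 and summing over the regular rounds finishes the proof. ∎

## Appendix B. Proofs for Sections 3 and 4

### B.1. Proof of Lemma 2

Put $\eta=T^{-1/2}\le1/2$. If $W_t>0$, a feasible bid gives $c_t\le1/\lambda_t=\eta W_t$, and so $W_{t+1}\ge(1-\eta)W_t+\rho$. Starting from $W_1=\rho$, induction gives

$$W_t\ge\rho\,\frac{1-(1-\eta)^t}{\eta}\ge\frac{\rho t}{1+\eta t}>0.$$

In particular, $B-\sum_{t\le T}c_t=W_T-c_T\ge0$.

For every fixed $\lambda\ge0$, weak duality gives

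$$\frac{\mathrm{OPT}}T\le\mathbb E\max_{0\le b\le V}\big(V-(1+\lambda)b\big)G_X(b)+\lambda\rho.$$

Since $(X_t,V_t)$ is independent of $\lambda_t$, it follows that $\mathrm{OPT}\le\mathbb E\sum_t(r_t^\star+\lambda_t\rho)$. The policy earns $\mathbb E\sum_t(r_t(b_t)+\lambda_tc_t)$. It remains to bound

$$\sum_t\lambda_t(\rho-c_t)=\sqrt T\sum_tu_t,\qquad u_t=\frac{W_{t+1}-W_t}{W_t}.$$

We have $-\eta\le u_t\le\rho/W_t\le1/t+\eta$, so $\sum_tu_t^2\le6$. Hence

$$\sum_tu_t\le\sum_t\log(1+u_t)+6=\log\frac{W_{T+1}}{W_1}+6\le\log(T+1)+6.\qquad∎$$

### B.2. Proof of Theorem 3

The constants $\frac12$-shatter one point, so $T^{-1/2}\le\delta_T\le1/2$.

**Upper bound.** The covering theorem of Alon et al. (1997) implies that, for classes with values in $[0,1]$ and $\varepsilon\in(0,1)$,

$$\log N(\varepsilon)\le C(1+\operatorname{fat}_{\varepsilon/8})\log^2(T/\varepsilon).$$

If $L\delta_T>1/1024$, the claim follows from $\operatorname{Regret}\le T$. Otherwise, let $K\ge2$ be the largest power of two not exceeding $1/(512L\delta_T)$.

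Then $\varepsilon/8\ge2\delta_T$, and $\operatorname{fat}_{2\delta_T}<4T\delta_T^2$ by the definition of $\delta_T$. So $\log(TN(\varepsilon))\le CT\delta_T^2\log^2T$. Theorem 2 gives the stated bound.

**A noise law with two optimal bids.** Let $\varphi(z)=16\sin^2(8\pi z)\mathbf 1\{0\le z\le1/8\}$. Let $Z$ have density

$$g_0(z)=\tfrac14\varphi(z)+\tfrac34\varphi(z-\tfrac14)$$

and distribution function $G_0$. Then $Z\in[0,3/8]$ and $g_0\le12$, and both $g_0$ and $\sqrt{g_0}$ are Lipschitz.

Compare the maxima of $(q-y)G_0(y)$ over $y\in[0,1/8]$ and over $y\in[1/4,3/8]$. At $q=1/4$ the first is larger. At $q=3/4$ the first is at most $3/16$ and the second is at least $3/8$. By continuity they have a common value $r_0>0$ at some $q_0\in(1/4,3/4)$.

Since $G_0$ is locally constant off these two intervals, $r_0$ is the maximum over all real $y$. Let $y_1\le1/8$ and $y_2\ge1/4$ be maximizers, and put $p_i=G_0(y_i)$. Equality of the two rewards implies $p_1<p_2$.

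**The instances.** Choose $\delta\ge\delta_T/2$ with $\operatorname{fat}_\delta\ge T\delta^2$. Take $n=\lceil T\delta^2\rceil$ points $x_i$ that are $\delta$-shattered with witnesses $s_i$.

The convex hull of the $2^n$ shattering vectors contains the cube $s+[-\delta,\delta]^n$. Indeed, its support function in any direction $a$ is at least $\langle a,s\rangle+\delta\|a\|_1$. By convexity of $\mathcal F$, for each $\sigma\in\{\pm1\}^n$ there is $f^\sigma\in\mathcal F$ with $f^\sigma(x_i)=s_i+\sigma_i\delta$ for all $i$.

Let $\kappa\le1/4$ be a small universal constant, and put $u=\kappa\delta$. In instance $\sigma$, the context is uniform on the $n$ points, the value at $x_i$ is $q_0+\kappa s_i$, and

$$D=\kappa f^\sigma(X)+Z,$$

with $Z$ independent of $X$. Each conditional quantile is a convex combination of $f^\sigma$ and a constant in $[0,1/2]$. Thus both assumptions hold. With $B=T$ the budget never binds.

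**No bid is good for both signs.** At $x_i$, write a bid as $\kappa s_i+y$. Its expected reward is $(q_0-y)G_0(y-\sigma_iu)$, where $0\le q_0-y\le1$. Since $g_0$ is Lipschitz, the rewards under the two signs sum to at most $2r_0+Cu^2$.

The admissible choice $y=y_1+u$ earns $r_0-up_1$ when $\sigma_i=1$. The admissible choice $y=y_2-u$ earns $r_0+up_2$ when $\sigma_i=-1$. The two one-round regrets of any bid therefore sum to at least

$$u(p_2-p_1)-Cu^2\ge cu,$$

provided $\kappa$ is small.

**Testing.** We conclude by Assouad's argument. Since $\sqrt{g_0}$ is Lipschitz with bounded support, flipping $\sigma_i$ changes the law of one fully observed round by at most $Cu^2/n$ in squared Hellinger distance. Over $T$ rounds the squared distance is at most $CTu^2/n\le C\kappa^2$. For small $\kappa$, the two laws of the history are within total variation distance $1/2$.

Consequently, given $X_t=x_i$, the expected regrets in round $t$ under the two instances sum to at least $cu/2$. Averaging over $\sigma$ and $i$ and summing over $t$, some instance has regret at least $cuT/4$. Since $u\ge\kappa\delta_T/2$, the lower bound follows. ∎

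## Appendix C. Proofs for Section 5

### C.1. Proof of Lemma 5

We use the shallow-cut step of the ellipsoid method (Grötschel et al. 1988, Section 3.3). For $d\ge2$, the set $\{u:\|u\|\le1,\ u_1\le1/(2d)\}$ lies in the ellipsoid centered at $-\mathbf e_1/(2d+2)$, with first semi-axis $(d+\frac12)/(d+1)$ and other semi-axes $\sqrt{(d^2-\frac14)/(d^2-1)}$. The volume of this ellipsoid is at most $\exp(-1/(12d))$ times that of the unit ball.

**Answers.** Put $\gamma=\zeta/Q$, $\eta=\zeta/\Lambda$ and $p_i=p+i\gamma$ for $i=0,\dots,Q$. For each $i$, keep an ellipsoid $E_i=\{\theta_i+A_iu:\|u\|\le1\}$. Initially it is the ball of radius $2\bar\alpha$ about the origin.

Given $x$, put $w_i=\|A_i^\top x\|$ and form the intervals $[\langle\theta_i,x\rangle-w_i,\langle\theta_i,x\rangle+w_i]$. If they have a common point, abstain. Otherwise, return their smallest right endpoint.

**Training.** Let $U=\{\pm\mathbf e_l/(4d):1\le l\le d\}$. In a training round define, for each $i$ and each $u\in U$,

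$$
y_{i,u}=\langle\theta_i+A_iu,x_t\rangle,\qquad
\phi_i=\frac{A_i^\top x_t}{w_i\vee(\gamma/L)},\qquad
\widetilde G(y)=p^+-\mathbf 1\{y\vee a^-<b_t\vee D_t\le a^+\}.
$$

Group the training rounds into blocks of length $n_0=\lceil c_1d\ell m/\eta^2\rceil$, where $c_1$ is a large universal constant. The ellipsoids stay fixed within a block.

Let $\widehat g_{i,u}$ be the block average of $\phi_i(\widetilde G(y_{i,u})-p_i)$. At the end of the block, choose the pair $(i,u)$ with the largest $\|\widehat g_{i,u}\|$. If this vector is nonzero, apply the shallow-cut step to $E_i$, keeping the points $\theta_i+A_iu'$ with

$$\langle\widehat g_{i,u},u'\rangle\le\|\widehat g_{i,u}\|/(2d).\tag{4}$$

Each call takes $\operatorname{poly}(d,\ell)$ operations.

**Concentration.** In a valid training round, put $\overline G(y)=G_{x_t}(\Pi_{[a^-,a^+]}y)$. Let $g_{i,u}$ be the block average of $\phi_i(\overline G(y_{i,u})-p_i)$. By (2), $\widetilde G(y)$ has conditional mean within $\eta$ of $\overline G(y)$ and conditional variance at most $m$. Also $\|\phi_i\|\le1$.

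Freedman's (1975) inequality states that a martingale with increments bounded by 1 and total conditional variance at most $v$ deviates by $a$ with probability at most $2\exp(-a^2/(2v+2a/3))$. Apply it to each coordinate of the centered block sums, stopped before the first invalid training round, with $a=n_0\eta/\sqrt d$ and $v=n_0m$. Since $\eta\le m$, each failure probability is at most $2\exp(-c_1\ell/3)$.

Take a union bound over the $d$ coordinates, the at most $4dQ$ pairs and the at most $T$ blocks. For large $c_1$, outside an event of probability $T^{-3}$, every block completed before any invalid training satisfies

$$\|\widehat g_{i,u}-g_{i,u}\|\le2\eta\quad\text{for all }(i,u).\tag{5}$$

On this event we prove the following invariant by induction over the blocks: *$E_i$ contains the ball of radius $\varrho=\eta\gamma/L$ about $\alpha(p_i)$.* It holds initially.

**Correctness of answers.** Write $q_i=\langle\alpha(p_i),x\rangle$. Then $q_i\in(0,1)$ and $q_{i+1}-q_i\ge\gamma/L$. By the invariant, $q_i$ lies in the $i$th interval.

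If the intervals have no common point, the answer $a$ is the right endpoint of one interval and lies to the left of another. Hence $q_i\le a<q_{i'}$ for some $i$ and $i'$, and $G_x(a)\in[p,p+\zeta]$.

**An abstention reveals a loose ellipsoid.** We claim that whenever the locator abstains, some $0<i<Q$ satisfies

$$q_{i+1}-q_{i-1}\le\frac{w_i}{4d^2}.\tag{6}$$

Let $y$ be a common point of the intervals. Since each interval meets $[0,1]$, we may take $y\in[0,1]$. We have $|q_i-y|\le2w_i$. If (6) always failed, then $q_{i+1}-q_{i-1}>|q_i-y|/(8d^2)$ for all $0<i<Q$.

At least $Q/2$ of the $q_i$ lie on one side of $y$. Order them by distance from $y$. The second distance is at least $\gamma/L$, and every two steps multiply the distance by at least $1+1/(8d^2)$. Thus

$$\Big(1+\frac1{8d^2}\Big)^{Q/4-2}\le\frac L\gamma\le8LTQ.$$

This is false when $c_0$ is large, which proves (6).

**Some average is large.** Write $\alpha(p_i)=\theta_i+A_iu_i^\star$, with $\|u_i^\star\|\le1$. In a valid training round, $\overline G$ is $G_{x_t}$ truncated to an interval containing $[p_0,p_Q]$. Therefore, for every pair,

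$$
\langle\phi_i,u-u_i^\star\rangle\big(\overline G(y_{i,u})-p_i\big)=\frac{(y_{i,u}-q_i)\big(\overline G(y_{i,u})-p_i\big)}{w_i\vee(\gamma/L)}\ge0.\tag{7}
$$

Take $i$ as in (6), so that $w_i\ge\gamma/L$. Some coordinate of $A_i^\top x_t$ has magnitude at least $w_i/d$. One of the two corresponding vectors $u\in U$ therefore has $|y_{i,u}-q_i|\ge w_i/(4d^2)$. By (6), $y_{i,u}\notin(q_{i-1},q_{i+1})$, so $|\overline G(y_{i,u})-p_i|\ge\gamma$.

Hence in every valid training round the terms (7) sum over all pairs to at least $\gamma/(4d^2)$. Averaging over the block, some pair has $\langle g_{i,u},u-u_i^\star\rangle\ge\gamma/(16d^3Q)$. Since $\|u-u_i^\star\|\le2$,

$$\|g_{i,u}\|\ge\frac{\zeta}{32d^3Q^2}=48d\eta.$$

By (5), the pair chosen by the locator has $\|\widehat g_{i,u}\|\ge24d\eta$.

**The cut is safe.** Consider the chosen pair, and a point $\theta_i+A_iu'$ within distance $\varrho$ of $\alpha(p_i)$. The invariant gives $\|u'\|\le1$. By (7) and the definition of $\phi_i$,

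$$\langle g_{i,u},u'-u\rangle\le\langle g_{i,u},u'-u_i^\star\rangle\le\varrho L/\gamma=\eta.$$

By (5), $\langle\widehat g_{i,u},u'-u\rangle\le5\eta$. It follows that

$$\frac{\langle\widehat g_{i,u},u'\rangle}{\|\widehat g_{i,u}\|}\le\frac1{4d}+\frac5{24d}\le\frac1{2d}.$$

The point satisfies (4), so the invariant is preserved.

**Counting.** Comparing volumes, each ellipsoid is cut at most $12d^2\log(2\bar\alpha/\varrho)\le Cd^2\ell$ times. Every completed block makes one cut. The number of training rounds is therefore at most

$$Cn_0Qd^2\ell\le Cd^3\ell^2Q\,\frac{\Lambda^2m}{\zeta^2}\le\frac{C\Lambda^4m}{\zeta^2}.\qquad∎$$

### C.2. Proof of Theorem 4

All submitted bids are feasible, so Lemma 2 applies. If $\Lambda^k>\sqrt T$, the regret bound follows from $\operatorname{Regret}\le T$. Assume otherwise. Then every locator has $\zeta\ge1/(8T)$ and meets the hypotheses of Lemma 5.

There are at most $4\sqrt T$ locators, which gives the running time. Their failure events contribute at most a constant to the expected Lagrangian regret. We work outside these events.

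**All training is valid.** We use induction over rounds. If all earlier training was valid, the current answers satisfy

$$p\le G_{x_t}(a_s(p))\le p+\zeta\le p+\xi_s/4.\tag{8}$$

In particular, the answers of one stage increase with $p$. Suppose the stage-$s$ locator at level $p$, of depth $j$, is trained.

The level $p$ is a multiple of $\xi_s$ but not of $2^{-\beta(j-1)}$. Hence $2^{-\beta(j-1)}\ge2\xi_s$, and $p^+\ge p+\xi_s$ is a multiple of $\xi_s$ of depth at most $j-1$. Either $p^+=1$ or its locator has already answered. In both cases,

$$p^+\le G_{x_t}(a^+)\le p^++\zeta/\Lambda.$$

Next, $p^-\ge\underline p_{s-1}-\xi_{s-1}$. So $a^-$ is available from the previous stage or by convention, and $b^{s-1}\le a^-$. Since $p-p^-\in\{\xi_s,2\xi_s\}$, inequality (8) gives $p-2\xi_s\le G_{x_t}(a^-)\le p$. Finally,

$$G_{x_t}(a^+)-G_{x_t}(a^-)\le2^{-\beta(j-1)}+3\xi_s\le m.$$

All conditions in (2) hold.

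**Quality of the bids.** Let $b^\star$ be a feasible maximizer of $r_t$, and put $p^\star=G_{x_t}(b^\star)$. We show by induction over the completed stages that

$$\underline p_s\le p^\star,\qquad r_t(b^s)\ge r_t^\star-4\xi_s.$$

Both hold for $s=0$. By (8), the projection of $a_s(p-\xi_s)$ onto the feasible bids has Lagrangian reward at least the score of $p$ minus $\xi_s$. So no score exceeds $r_t^\star+\xi_s$.

Let $p^\circ$ be $p^\star$ rounded down to a multiple of $\xi_s$. By induction, $p^\circ\ge\underline p_{s-1}$. By (8), $a_s(p^\circ-\xi_s)\le b^\star$, so $p^\circ$ scores at least $r_t^\star-\xi_s$. It is therefore within the tolerance, and $\underline p_s\le p^\circ\le p^\star$. The score of $\underline p_s$ is at least $r_t^\star-3\xi_s$, which gives the second claim.

**Summation.** A stage has at most $2^{\beta j}$ locators of depth $j$. By Lemma 5, the number of rounds that end with training at stage $s$ is at most

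$$
\sum_{j=1}^k2^{\beta j}\cdot C\Lambda^4\,\frac{2^{-\beta(j-1)}\Lambda^{2(k-j)}}{\xi_s^2}\le\frac{M}{\xi_s^2},\qquad M=C\,2^\beta\Lambda^{2k+2}.
$$

Each such round submits $b^{s-1}$ and has Lagrangian regret at most $8\xi_s$. A round without training has Lagrangian regret at most $4\xi_S\le4/\sqrt T$. Thus

$$\sum_t\big(r_t^\star-r_t(b_t)\big)\le4\sqrt T+8\sum_{s=1}^S\min\Big\{T\xi_s,\frac M{\xi_s}\Big\}\le C\sqrt{MT}.$$

Since $2^\beta\le4T^{1/(2k)}$, the right side is at most $C\Lambda^{k+1}T^{1/2+1/(4k)}$. The pacing term of Lemma 2 is at most $C\Lambda\sqrt T$ and is absorbed. ∎
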